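# Continuous quadrature for Heaviside and other one-hidden-layer networks

Claude

*Autonomous unpublished manuscript*

**Key words** Feedforward neural network, Heaviside function, ReLU, integral formula, quadrature, continuous selection, Urysohn width, discrepancy

**MSC (2020)** Primary: 41A46, 41A25; Secondary: 41A65, 54C65, 65D32, 68T07

An integral combination of units is to be replaced by $n$ units, using a rule that picks one of $k$ alternatives and then determines all parameters continuously. For any bounded set of units in a Banach space, and any compact set of targets in their closed symmetric convex hull, the error is bounded by a Urysohn width of order $kn$ plus a term measuring the linear dependence of the units. With a fixed number of parameters per unit, a width of this order is also a lower bound. Consequently, when the hull is compact, every rate $n^{-\alpha}$ attained on it by a continuous $n$-parameter method is attained continuously by networks.

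On a ball in fixed dimension $d$, the optimal rate $n^{-1/2-(2q+1)/(2d)}$ for integral combinations of ReLU$^q$ units of bounded total weight is attained with a single alternative and no logarithmic loss. This holds in the uniform norm for $q\ge1$. For Heavisides ($q=0$) it holds in $L^p$, $2\le p<\infty$, and in the uniform norm on the Sobolev class $H^{(d+1)/2}$.

## 1 Introduction

A formula

$$f=\int w(\mathbf a)\,\phi(\mathbf a)\,d\mathbf a$$

expresses $f$ through a continuum of hidden units $\phi(\mathbf a)$. To obtain an actual network one needs a quadrature, that is, $n$ nodes and $n$ weights adapted to $f$.

Kainen, Kůrková and Vogt [9] established such a formula with Heaviside units for smooth functions that decay at infinity. They had shown earlier that best approximations by networks cannot be selected continuously [8]. They close [9] by suggesting that quadrature might be done by an algorithm that makes a discrete choice and acts continuously thereafter.

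The accuracy available without continuity is now known. The rate $n^{-1/2}$ of Maurey, Jones and Barron [2] improves to $n^{-1/2-(2q+1)/(2d)}$ for ReLU$^q$ units, in $L^2$ [18] and uniformly [12], [17]. The uniform results rest on repeated colorings from discrepancy theory [14], which give no control over the dependence on $f$. The theory of nonlinear widths [4], [3] requires continuity, but allows approximants of any form.

In this paper we connect the two. The Quadrature Theorem says that, up to constants, the only cost of continuity is the one imposed by dimension theory, and that it can be paid either in units or in alternatives. The theorem holds for any bounded set of units in any Banach space. We then determine the relevant widths for Heaviside and ReLU networks. For the classes listed in the abstract no discrete choice is needed. In $L^2$, $d$ alternatives give the rate $n^{-1/2}$ with a constant independent of $d$.

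Section 2 fixes notation, Section 3 collects facts about widths and results quoted from the literature, and Section 4 states the main theorems. Section 5 treats Hilbert spaces. Section 6 contains the lemmas, and Section 7 the proof of the Quadrature Theorem. Section 8 deals with Heaviside and ReLU networks and compares the results with earlier ones. A short discussion follows.

## 2 Networks and quadrature rules

Let $X$ be a real Banach space and $\phi:\mathbb R^P\to X$ any map. A *network with $n$ units* is a sum $\sum_{i=1}^n w_i\phi(\mathbf a_i)$. Fix a nonempty bounded set $G\subset\phi(\mathbb R^P)$, and let $K$ be the closed convex hull of $G\cup-G$. Thus $K$ is the unit ball of variation with respect to $G$.

Let $F\subset X$ be compact and nonempty. A *quadrature rule on $F$ with $n$ units and $k$ alternatives* consists of closed sets $F_1,\dots,F_k$ covering $F$ and continuous maps

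$$F_l\ni f\longmapsto\big(w_i(f),\mathbf a_i(f)\big)_{i=1}^n\in(\mathbb R\times\mathbb R^P)^n .$$

Its error is the supremum of $\|f-\sum_i w_i(f)\phi(\mathbf a_i(f))\|$ over all $l$ and $f\in F_l$. The infimum of these errors is denoted by $E_{n,k}(F)$. Counting alternatives in this way follows Smale [19]. For $k=1$ the rule is continuous on all of $F$.

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_p$ for the $\ell_p$ norm, and $\gamma$ for a standard Gaussian vector. Put

$$s_j=s_j(G)=\sup_{g_1,\dots,g_j\in G}\ \min_{|b|_1=1}\Big\|\sum_{i=1}^j b_ig_i\Big\|,\qquad S(t)=\sum_{j\ge t}\frac{s_j}{j}\quad(t>0).$$

The numbers $s_j$ are nonincreasing, and do not change if $G$ is replaced by $G\cup-G$.

These numbers are small whenever subsampling works. Suppose that every average of $2n$ units is within $e_n$ of a linear combination of $n$ of the same units. The two coefficient vectors differ by at least $1/2$ in $\ell_1$, so $s_{2n}\le2e_n$. Hence $e_n=O(n^{-\alpha})$, with $\alpha>0$, implies $S(n)=O(n^{-\alpha})$.

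Our main example lives on the closed unit ball $\Omega\subset\mathbb R^d$. Let $\sigma_0=\vartheta$ be the characteristic function of $[0,\infty)$, and let $\sigma_q(t)=\max(t,0)^q$ for integers $q\ge1$. With $\tilde{\mathbf x}=(\mathbf x,1)$, take $\phi(\mathbf a)=\sigma_q(\mathbf a\cdot\tilde{\mathbf x})$ and $P=d+1$. Let $G_q=\phi(S^{d-1}\times[-1,1])$, and let $K_q$ be the corresponding set $K$. By $L^\infty(\Omega)$ we mean the bounded Borel functions, with the supremum taken over all points.

## 3 Widths and three known theorems

The *order* of a cover is the largest number of its members having a common point. The *Urysohn width* $u_m(F)$ is the infimum of those $\epsilon$ for which $F$ has a finite relatively open cover of order at most $m+1$ by sets of diameter at most $\epsilon$. The following facts are standard.

**Lemma 3.1** *Let $F$ be compact.*

*(a) Suppose $F$ is covered by $k$ closed sets, each of which maps continuously onto a metric space of dimension at most $Q$ with fibers of diameter at most $\epsilon$. Then $u_{k(Q+1)-1}(F)\le\epsilon$.*

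*(b) If $F$ contains the ball of radius $s$ of a $j$-dimensional subspace, then $u_{j-1}(F)\ge s$. In particular $s_j\le u_{j-1}(K)$ when $K$ is compact.*

Proof. (a) Pull back a fine finite closed cover of order at most $Q+1$ from each image. By compactness the resulting sets have diameter at most $\epsilon+\eta$, where $\eta>0$ is arbitrary. Together they have order at most $k(Q+1)$, and so do their sufficiently small open neighborhoods.

(b) Otherwise a partition of unity gives a continuous map $\psi$ of the ball into finitely many simplices of dimension less than $j$ in the subspace, with $\|\psi(f)-f\|\le\epsilon<s$. Brouwer's theorem, applied to $f\mapsto h+f-\psi(f)$, shows that the image of $\psi$ contains every $h$ in the subspace with $\|h\|\le s-\epsilon$. This is impossible. Finally, if $\|\sum b_ig_i\|\ge s|b|_1$ for all $b$, then $K$ contains the ball of radius $s$ in the span of the $g_i$. □

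A *continuous $m$-parameter method* [4] is a continuous map $F\to\mathbb R^m$ followed by an arbitrary map $\mathbb R^m\to X$. By (a), its error is at least $u_m(F)/2$.

Besides standard inequalities for Gaussian processes, we use three results.

**(E)** (Elton [6].) For each $\epsilon>0$ there is $\kappa>0$ with the following property. If $p$ is a seminorm on $\mathbb R^m$ with $p\le|\cdot|_1$ and $\mathbb E\,p(\gamma)\ge\epsilon m$, then there is a set $J$ of at least $\kappa m$ coordinates such that $p(b)\ge\kappa|b|_1$ for all $b$ supported in $J$.

Elton uses a vector $\xi$ of random signs. The Gaussian form follows from $\mathbb E\,p(\gamma)\le t\,\mathbb E\,p(\xi)+m\,\mathbb E\big(|\gamma_1|1_{|\gamma_1|>t}\big)$ with $t$ large.

**(P)** (Packing lemma, [7], [14, Ch. 5].) For a probability measure $\nu$ on $\mathbb R^{d+1}$ let

$$\nu(\mathbf x|\mathbf y)=\nu\{\mathbf a:\vartheta(\mathbf a\cdot\tilde{\mathbf x})\ne\vartheta(\mathbf a\cdot\tilde{\mathbf y})\}.$$

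For $0<\epsilon\le1$, this pseudometric on $\mathbb R^d$ admits an $\epsilon$-net of at most $C_d\epsilon^{-d}$ points.

**(H)** ([20, Theorem 2.6.9].) Suppose a class of functions bounded by $1$ has covering numbers at most $C\epsilon^{-v}$, $0<\epsilon<1$, in $L^2$ of a probability measure. Then its convex hull has covering numbers at most $\exp(C'\epsilon^{-2v/(v+2)})$, where $C'$ depends only on $C$ and $v$.

## 4 The Quadrature Theorem

**Theorem 4.1 (Quadrature Theorem)** *There are absolute constants $c,C>0$ with the following property. Let $F\subset X$ be compact, let $A>0$, and put $\rho=\sup_{f\in F}\operatorname{dist}(f,AK)$. Then for all $n,k\ge1$,*

$$\tfrac12\,u_{kn(P+2)}(F)\ \le\ E_{n,k}(F)\ \le\ u_{\lfloor ckn\rfloor}(F)+\rho+CA\,S(cn).\tag{4.1}$$

*The upper bound is approached by rules in which $\sum|w_i|\le A$, every unit with nonzero weight lies in $G$, and the network is a continuous $X$-valued function on each $F_l$.*

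Suppose, for instance, that $F\subset K$ and $\epsilon\ge CS(cn)$. Let $m$ be the least integer with $u_m(F)<\epsilon$. Then error $2\epsilon$ can be had with at most $1+m/(cn)$ alternatives, while error below $\epsilon/2$ requires at least $m/(n(P+2))$.

For $F=K$, Lemma 3.1 bounds both $u_m$ and $s_j$ by the errors of arbitrary continuous methods. Substitution in (4.1) gives the following.

**Corollary 4.2** *Let $K$ be compact, $\alpha>0$, and $\sup_{g\in G}\|g\|\le M$. Suppose that for each $m\ge1$ some continuous $m$-parameter method has error at most $Mm^{-\alpha}$ on $K$. Then $E_{n,1}(K)\le C_\alpha Mn^{-\alpha}$, where $C_\alpha$ depends only on $\alpha$.*

Thus no continuous method, including deep networks with continuously chosen weights, has a better power rate on $K$ than one hidden layer of the units that generate $K$.

**Theorem 4.3** *Let $d\ge1$, $q\ge0$ and $\alpha=\frac12+\frac{2q+1}{2d}$. The following hold with constants independent of $n$.*

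*(a) Let $X=L^p(\Omega)$, where $2\le p\le\infty$, and $p<\infty$ if $q=0$. Then*

$$E_{n,1}(K_q)\asymp u_n(K_q)\asymp n^{-\alpha}.$$

*(b) Let $X=L^\infty(\Omega)$, with $q=0$ allowed. If $F$ is the unit ball of $H^{q+(d+1)/2}(\Omega)$, then $E_{n,1}(F)\asymp n^{-\alpha}$. If $F$ is the unit ball of the Hölder space of order $\beta$, where $0<\beta<q+\frac{d+1}2$, then $E_{n,1}(F)\asymp n^{-\beta/d}$.*

The functions of controlled decay in [9] belong to $H^{(d+1)/2}(\Omega)$. So (b) gives a continuous quadrature for the integral formula of [9], with error controlled at every point of $\Omega$.

## 5 The Hilbert space case

In a Hilbert space the terms of (4.1) are easy to evaluate. If $G$ lies in the unit ball, averaging over signs gives $s_j\le j^{-1/2}$. Hence $S(t)\le Ct^{-1/2}$.

**Proposition 5.1** *Let $X=L^2(\pi)$, where $\pi$ is any probability measure on $\mathbb R^d$, and let $G$ consist of the characteristic functions of all closed half-spaces. Then, with an absolute constant $C$,*

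$$E_{n,k}(K)\le C\big(1+\sqrt{d/k}\,\big)\,n^{-1/2}.$$

Proof. Half-spaces have VC dimension $d+1$, so $G$ has covering numbers at most $(C/\epsilon)^{Cd}$ [7]. Thus $K$ is compact, and by Dudley's inequality its Gaussian mean width is at most $C\sqrt d$. By [15] there are $m$ continuous linear functionals whose common kernel meets $K$ in a set of diameter at most $C\sqrt{d/m}$. If these functionals agree at $f,f'\in K$, then $(f-f')/2$ lies in that set. Lemma 3.1(a) gives $u_m(K)\le C\sqrt{d/m}$, and (4.1) applies. □

In general, alternatives cannot be dispensed with. Let $G$ be the unit sphere of $\mathbb R^D$, parametrized by a space-filling curve, so that $P=1$. Then $u_m(K)\ge1$ for $m<D$ and $u_D(K)=0$. By (4.1), the error is at least $1/2$ when $3kn<D$, and at most $Cn^{-1/2}$ when $ckn\ge D$.

## 6 Preliminary lemmas

Throughout this section $Z$ is a compact polyhedron of dimension at most $r$. The first two lemmas provide a continuous substitute for choosing a vector at random. The third removes a fixed fraction of the units of a network, and the fourth renumbers those that remain.

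**Lemma 6.1** *Let $M(z)$, $z\in Z$, be a continuous family of symmetric $m\times m$ matrices, each with at least $r+1$ negative eigenvalues. There is a continuous unit vector $u(z)$ with $u(z)^TM(z)u(z)<0$.*

Proof. For some $\eta>0$, every $M(z)$ has $r+1$ eigenvalues not exceeding $-3\eta$. Choose a piecewise linear symmetric $M'$ within $\eta$ of $M$ in operator norm. Let $B(z)$ be the positive part of $-M'(z)-\eta I$. Then $B$ is Lipschitz, has rank at least $r+1$, and $M(z)$ is negative definite on the range of $B(z)$.

On the open set where a given minor of $B$ of size $r+1$ is nonzero, $r+1$ coordinates of any vector in $\ker B(z)$ are locally Lipschitz functions of $z$ and of the other $m-r-1$ coordinates. Hence $\bigcup_z\ker B(z)$ lies in countably many Lipschitz images of subsets of $\mathbb R^{m-1}$, and has measure zero. Take $v$ outside it and put $u=Bv/|Bv|$. □

The next proof is a parametrized form of the deterministic walks used in discrepancy theory; compare [10].

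**Lemma 6.2** *Let $p_z(x)$ be seminorms on $\mathbb R^m$, jointly continuous in $(z,x)$, with $\mathbb E\,p_z(\gamma)\le1$. If $r+3\le m/2$, there is a continuous $x:Z\to\mathbb R^m$ with $|x(z)|=\sqrt m$ and $p_z(x(z))\le3$.*

Proof. Put $\Phi_z(x)=\mathbb E\,p_z(x+\gamma)$. This function is convex and smooth in $x$, its derivatives are jointly continuous, and $p_z\le\Phi_z$ by Jensen's inequality. A seminorm satisfies $v\cdot\nabla p(y)\le p(v)$ wherever it is differentiable. Gaussian integration by parts therefore gives

$$\triangle\Phi_z(x)=\mathbb E\,\gamma\cdot\nabla p_z(x+\gamma)\le\mathbb E\,p_z(\gamma)\le1 .$$

So at every point at least $m/2$ eigenvalues of $\nabla^2\Phi_z$ are at most $2/m$.

Fix a small $h>0$ with $m/h^2$ an integer, and start from $x\equiv0$. Given a continuous $x(z)$, consider at $x=x(z)$ the matrix

$$M=\nabla^2\Phi_z-\frac3mI+3h^{-6}\big(xx^T+\nabla\Phi_z\nabla\Phi_z^T\big).$$

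It has at least $m/2-2\ge r+1$ negative eigenvalues. Lemma 6.1 yields a continuous unit vector $u$ with

$$u^T\nabla^2\Phi_z\,u\le3/m,\qquad|u\cdot x|\le h^3,\qquad|u\cdot\nabla\Phi_z|\le h^3 .$$

Replace $x$ by $x+hu$. Then $|x|^2$ increases by $h^2+O(h^4)$, and $\Phi_z(x)$ increases by at most $3h^2/(2m)+O(h^3)$. The error terms are uniform for $z\in Z$ and $|x|\le2\sqrt m$.

After $m/h^2$ steps we have $|x|^2=m+o(1)$ and $p_z(x)\le\Phi_z(x)\le\frac52+o(1)$, uniformly as $h\to0$. Normalizing $x$ finishes the proof. □

The last step of the next proof adapts Rothvoss's projection argument [16].

**Lemma 6.3** *There is an absolute constant $\delta\in(0,1)$ with the following property. Suppose $m\ge2/\delta$, $r\le\delta m/4$, $\lambda>s_{\lceil\delta m\rceil}/\delta$ and $\eta>0$. Let $v_1,\dots,v_m:Z\to X$ and $\omega:Z\to\mathbb R^m$ be continuous, each $v_i(z)$ being of the form $tg$ with $|t|\le1$ and $g\in G$. Then there is a continuous $y:Z\to[-1,\infty)^m$ such that, at every $z$, more than $\delta m$ coordinates of $y$ equal $-1$ and*

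$$\Big\|\sum_iy_iv_i\Big\|\le600\,m\lambda,\qquad|\omega\cdot y|\le\eta .$$

Proof. Define the seminorms

$$N_z(y)=\frac1\lambda\Big\|\sum_iy_iv_i(z)\Big\|+\frac{600m}{\eta}|\omega(z)\cdot y|,$$

$$D_{z,I}(x)=\min\{|x-y|_1+N_z(y):y_i=0\text{ for }i\in I\},\qquad D_z=\max_{|I|\le\delta m}D_{z,I}.$$

They are jointly continuous, and $D_{z,I}\le|\cdot|_1$. Let $\epsilon=1/10800$. We claim that for all sufficiently small $\delta$,

$$\mathbb E\,D_z(\gamma)\le\epsilon m.\tag{6.1}$$

Let $\kappa$ correspond to $\epsilon/2$ in (E), and let $\delta\le\kappa/5$. Suppose that $\mathbb E\,D_{z,I}(\gamma)\ge\epsilon m/2$ for some $z$ and some $I$ with $|I|\le\delta m$. Let $J$ be the set given by (E). Then $J\setminus I$ contains two disjoint sets of size $j=\lceil\delta m\rceil$.

Each of these sets supports a vector $b$ with $|b|_1=1$ and $\|\sum b_iv_i(z)\|\le s_j$. Indeed, write $v_i(z)=t_ig_i$. If some $t_i$ vanishes, take a coordinate vector. Otherwise take a minimizing vector for the $g_i$, divide its coordinates by the $t_i$, and normalize.

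A suitable combination of the two vectors has the same two properties and is orthogonal to $\omega(z)$. For this combination,

$$\kappa\le D_{z,I}(b)\le N_z(b)\le s_j/\lambda<\delta,$$

a contradiction. So $\mathbb E\,D_{z,I}(\gamma)<\epsilon m/2$ for all such $I$.

Each $D_{z,I}$ is $\sqrt m$-Lipschitz, and there are at most $(e/\delta)^{\delta m}$ sets $I$. Gaussian concentration gives

$$\mathbb E\,D_z(\gamma)\le\epsilon m/2+m\sqrt{2\delta\log(e/\delta)},$$

which proves (6.1).

Now apply Lemma 6.2 to

$$p_z(x)=\frac13\left(\frac{D_z(x)}{\epsilon m}+\frac{|x|_4}{(3m)^{1/4}}+\frac{|\sum_ix_i|}{\sqrt m}\right).$$

At the resulting $x=x(z)$, each of the three fractions is at most $9$. Hölder's inequality gives $|x|_1\ge|x|^3/|x|_4^2\ge m/141$. So the negative parts of the coordinates sum to at least $m/282-5\sqrt m$. This is at least $m/300$ if $\delta$ is small, because $m\ge2/\delta$. After multiplying $x$ by $600$ we have

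$$\sum_i(-1-x_i)_+\ge m,\qquad D_z(x)\le m/2,\qquad|x|_1\le600m.\tag{6.2}$$

Choose $\tau>0$ with $\tau(601m)^2<m/2$. Let $y(z)$ minimize

$$\Gamma(y)=|x(z)-y|_1+N_z(y)+\tau|y|^2$$

over $[-1,\infty)^m$. The minimizer is unique and uniformly bounded, hence continuous in $z$. The inequality $N_z(y)\le\Gamma(0)\le600m$ gives the two required estimates.

Let $I=\{i:y_i(z)=-1\}$. By convexity, $y(z)$ still minimizes $\Gamma$ when the constraints outside $I$ are removed. If $|I|\le\delta m$, the vector $y'$ attaining $D_{z,I}(x)$ is admissible for this relaxed problem. By (6.2) it satisfies $|y'|_1\le601m$ and $\Gamma(y')<m$. But the first inequality in (6.2) gives $\Gamma(y(z))\ge m$. Hence $|I|>\delta m$. □

**Lemma 6.4** *Let $Y_1,\dots,Y_N$ be subpolyhedra of $Z$, with no point in more than $s$ of them. There are subpolyhedra $Y_{g,i}$, $1\le i\le s+r$, such that $Y_g=\bigcup_iY_{g,i}$, and $Y_{g,i}\cap Y_{g',i}=\emptyset$ whenever $g\ne g'$.*

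Proof. We treat $g=1,\dots,N$ in turn. Let $e(z)$ be the sum of $(\#\{i:z\in Y_{g,i}\}-1)_+$ over the indices $g$ already treated. We maintain the condition

$$\dim\{e\ge j\}\le r-j\qquad(j\ge0),\tag{6.3}$$

where negative dimension means that the set is empty. In particular $e\le r$.

Let $g$ be the next index. A point of $Y_g$ lies in at most $s-1+r$ of the earlier sets $Y_{g',i}$. So the open sets $O_i=Z\setminus\bigcup_{g'<g}Y_{g',i}$ cover $Y_g$.

Triangulate $Z$ so that $Y_g$ and all earlier sets are subcomplexes. To each vertex of $Y_g$ attach the cell of points of $Y_g$ at which its barycentric coordinate is maximal. If the triangulation is fine enough, each cell lies in some $O_i$. Assign it to one such $i$, and let $Y_{g,i}$ be the union of the cells assigned to $i$.

On an open simplex $\Delta$ the old function $e$ has a constant value $e_\Delta$, and $\dim\Delta\le r-e_\Delta$. It increases by at least $j$ only where $j+1$ barycentric coordinates tie for the maximum. That set has dimension at most $\dim\Delta-j$. So (6.3) is preserved. □

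## 7 Proof of the Quadrature Theorem

We first treat families of targets indexed by a polyhedron of small dimension. We then split $F$ into $k$ pieces, each approximated by such a family. Put $c=\delta/4$.

### 7.1 Families of small dimension

An *$m$-family* on $Z$ consists of continuous functions $w_{g,i}\ge0$, where $1\le i\le m$ and $g$ ranges over a finite subset of $G\cup-G$. We require that $\sum_{g,i}w_{g,i}\le1$ and that, for each $i$, the functions $w_{g,i}$ have pairwise disjoint closed supports. The *sum* of the family is $\sum_{g,i}w_{g,i}(z)\,g$.

An $m$-family is a network with $m$ units and continuous parameters. To see this, write each $g$ as $\pm\phi(\mathbf a_g)$ and set $w_i=\sum_g\pm w_{g,i}$. Put $\mathbf a_i=\mathbf a_g$ on the support of $w_{g,i}$, and extend $\mathbf a_i$ to $Z$ by Tietze's theorem. A node thus moves only while its weight is zero.

**Proposition 7.1** *Let $n\ge1/c$, let $Z$ be a compact polyhedron of dimension at most $r\le cn$, and let $h:Z\to K$ be continuous. For each $\eta>0$ there is an $n$-family whose sum is within $CS(cn)+\eta$ of $h$ everywhere.*

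Proof. A partition of unity approximates $h$ arbitrarily well by the sum of an $m$-family, for some large $m$. We show that if $m>n$, an $m$-family can be replaced by a $\lfloor(1-\delta/4)m\rfloor$-family, at a cost of $Cs_{\lceil\delta m\rceil}$ plus an arbitrarily small amount.

**Removing units.** Let $t=2/(\delta m)$ and $\omega_{g,i}=\min(w_{g,i},t)$. Apply Lemma 6.3, with a small tolerance $\eta'$, to

$$v_i=\frac1t\sum_g\omega_{g,i}\,g,\qquad\omega_i=\sum_g\omega_{g,i}.$$

Put

$$w'_{g,i}=\frac{w_{g,i}+y_i\,\omega_{g,i}}{1+\eta'}.$$

These functions form an $m$-family. Its sum differs from the old one by at most $1200\lambda/\delta+\eta's_1$, and $\lambda$ may be taken arbitrarily close to $s_{\lceil\delta m\rceil}/\delta$.

At each $z$, fewer than $\delta m/2$ indices $i$ carry weight greater than $t$. Every other index with $y_i=-1$ now carries weight zero. So at most $s=\lfloor(1-\delta/2)m\rfloor$ of the continuous functions $\mu_g=\sum_iw'_{g,i}$ are nonzero at $z$.

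**Renumbering.** For small $\eta''>0$, choose subpolyhedra with $\{\mu_g\ge\eta''\}\subset Y_g\subset\{\mu_g>0\}$, and apply Lemma 6.4. Choose continuous $\chi_{g,i}\ge0$, positive on $Y_{g,i}$, whose closed supports are disjoint for each fixed $i$. Define

$$w''_{g,i}=(\mu_g-\eta'')_+\,\frac{\chi_{g,i}}{\sum_{i'}\chi_{g,i'}},$$

with value zero where $\mu_g\le\eta''$. This is an $(s+r)$-family, and its sum tends uniformly to that of $w'$ as $\eta''\to0$. Since $s+r\le(1-\delta/4)m$, the replacement is complete.

**Iteration.** Repeat until $m\le n$, and add zero weights if necessary. The values of $m$ at which a replacement is made exceed $n$ and decrease geometrically. Moreover

$$s_{\lceil\delta m\rceil}\le C\sum_{\delta m/2\le j\le\delta m}\frac{s_j}j .$$

Each $j$ occurs in a bounded number of these sums, and always $j\ge cn$. The total cost is therefore at most $CS(cn)+\eta$. □

### 7.2 Choosing the alternatives

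If $n<1/c$, the zero network has error at most $\rho+As_1\le\rho+AS(cn)$. So let $n\ge1/c$ and $r=\lfloor cn\rfloor$. Then $k(r+1)\ge\lfloor ckn\rfloor+1$.

Let $\epsilon>u_{\lfloor ckn\rfloor}(F)+\rho$. There are an open cover $U_1,\dots,U_N$ of $F$ of order at most $k(r+1)$, and points $f_j\in AK$ within $\epsilon$ of every point of $U_j$. A subordinate partition of unity maps each $f\in F$ to a point $\pi(f)$ of the standard simplex in $\mathbb R^N$, with at most $k(r+1)$ nonzero coordinates.

We use the classical coloring of the barycentric subdivision by dimension. Give color $l$ to the barycenter of each face having more than $(l-1)(r+1)$ and at most $l(r+1)$ vertices. The vertices of color $l$ span a subcomplex $Z_l$ of dimension at most $r$.

For $1\le l\le k$, let $F_l$ consist of those $f$ for which the vertices of color $l$ carry total weight at least $1/k$ in $\pi(f)$. These closed sets cover $F$. Discarding the other colors and normalizing gives a continuous map $\pi_l:F_l\to Z_l$.

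Put $h(z)=\sum_jz_jf_j$. The support of $\pi_l(f)$ lies in that of $\pi(f)$, so

$$\|f-h(\pi_l(f))\|\le\epsilon\qquad(f\in F_l).$$

Apply Proposition 7.1 to $h/A$ on $Z_l$, multiply by $A$, and compose with $\pi_l$. This proves the upper bound in (4.1), with the additional properties stated there.

For the lower bound, consider any rule with error $E$. It maps each $F_l$ continuously into $\mathbb R^{n(P+1)}$, with fibers of diameter at most $2E$. Lemma 3.1(a) gives $u_{kn(P+2)}(F)\le2E$. □

## 8 Heaviside and ReLU networks

To prove Theorem 4.3 we must estimate the widths of $K_q$. We begin with finite sets of units, where a convex program with suitably chosen costs loses only logarithms.

**Lemma 8.1** *Let $g_1,\dots,g_N\in X$ and $T\mu=\sum\mu_ig_i$. Let $1\le D\le N$, $L=1+\lceil\log_2(N/D)\rceil$, and $\lambda>4s_D(\{g_1,\dots,g_N\})$. There is a continuous map $\mu\mapsto\nu$ from $\{\mu\ge0:|\mu|_1\le1\}$ into $\mathbb R^N$ such that $\nu$ has at most $8DL^3$ nonzero coordinates and $\|T\nu-T\mu\|\le2L\lambda$.*

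Proof. Let $U=\{(\ell(g_i)/\lambda)_{i\le N}:\ell\in X^*,\ \|\ell\|\le1\}$. Fix $h\in\{1,\dots,L\}$. Each $u\in U$ defines a partial labeling: index $i$ has label $1$ if $u_i\ge h$, and label $0$ if $u_i\le h-\frac12$. A set of indices is *shattered* if every $0$–$1$ labeling of it occurs.

If $b$ is supported on a shattered set, there are $u,u'\in U$ with $b\cdot(u-u')\ge|b|_1/2$. Then $\|Tb\|\ge\lambda|b|_1/4$. So shattered sets have fewer than $D$ elements, and there are at most $(eN/D)^D\le2^{2DL}$ of them.

We claim that there is a family $\mathcal C_h$ of at most $2^{4DL^2}$ sets such that, for each $u\in U$, some member contains all indices labeled $1$ and none labeled $0$. The argument is that of Alon, Hanneke, Holzman and Moran [1].

For a class of labelings and an index $i$, the numbers of sets shattered by the two subclasses with a prescribed label at $i$ add up to at most the number shattered by the class. Indeed, neither subclass shatters a set containing $i$, and a set shattered by both remains shattered by the class when $i$ is adjoined.

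Now run through the indices, starting with the class $U$. At each index predict the label whose subclass shatters more sets, taking $0$ in a tie. If $u$ has the opposite label, record the index, correct the prediction, and pass to the subclass with that label. Each record at least halves the number of shattered sets, which stays positive. So there are at most $2DL$ records. They determine a complete labeling that extends the labeling of $u$. Counting the possible sets of records proves the claim.

Next put $A_L=\{1,\dots,N\}$, and obtain $A_{h-1}$ from $A_h$ by keeping each element independently with probability $1/2$. Let $t=4DL^2+L+2$. Given $A_h$, a set with at least $t$ elements in $A_h$ misses $A_{h-1}$ with probability at most $2^{-t}$. Also $\mathbb E|A_0|\le D/2$. We may therefore fix the sets $A_h$ so that:

- $|A_0|\le D$;
- for every $h\ge1$, each member of $\mathcal C_h$ that misses $A_{h-1}$ has fewer than $t$ elements in $A_h$.

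Let $h_i=\min\{h:i\in A_h\}$. For small $\tau>0$, let $\nu$ minimize

$$\sum_ih_i\nu_i+\frac1\lambda\|T\nu-T\mu\|+\tau|\nu|^2$$

over $\nu\ge0$. The minimizer is unique and depends continuously on $\mu$. Comparison with $\mu$ shows that the minimum is at most $L+\tau$. This gives the error bound. It also gives $2\tau\nu_i\le1/2$ when $\tau$ is small.

The optimality conditions provide $u\in U$ with $u_i\le h_i+2\tau\nu_i$ for all $i$, and with equality where $\nu_i>0$. At level $h\ge1$, this $u$ gives label $0$ to all of $A_{h-1}$. It gives label $1$ to each $i$ with $h_i=h$ and $\nu_i>0$. There are thus fewer than $t$ such indices. Altogether $\nu$ has at most $D+Lt\le8DL^3$ nonzero coordinates. □

From now on constants may depend on $d$, $q$ and $p$. Call a Borel function $h$ on $\Omega$ *tame* if $|h|\le1$ and $|h(\mathbf x)-h(\mathbf y)|\le\nu(\mathbf x|\mathbf y)$ for some probability measure $\nu$.

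Averages of Heaviside units are tame. For the uniform measure on $S^{d-1}\times[-1,1]$, the quantity $\nu(\mathbf x|\mathbf y)$ is a constant multiple of $|\mathbf x-\mathbf y|$ on $\Omega$ [9, Lemma 6.2]. So Lipschitz functions are multiples of tame functions. By averaging the measures, half the sum and half the product of two tame functions are tame.

**Lemma 8.2** *Let $h_1,\dots,h_D$ be tame, with $\|h_i\|_{L^2(\Omega)}\le B$, where $B>0$. There is $b$ with $|b|_1=1$ and*

$$\Big\|\sum b_ih_i\Big\|_\infty\le CD^{-\frac12-\frac1{2d}},\qquad\Big\|\sum b_ih_i\Big\|_2\le CBD^{-\frac12}.$$

Proof. Give $\mathbb R^D$ the norm $|\cdot|/\sqrt D$. Let $W_1$ be the closed symmetric convex hull of the vectors $(h_i(\mathbf x))_i$, $\mathbf x\in\Omega$. The squared distance between two of these vectors is at most $2\bar\nu(\mathbf x|\mathbf y)$, where $\bar\nu$ is the average of the $D$ measures. By (P), and (H) with $v=2d$, the covering numbers of $W_1$ are at most $\exp(C\epsilon^{-2d/(d+1)})$.

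Let $W_2=\{(\int_\Omega h_i\psi)_i:\|\psi\|_2\le1\}$. Since $\mathbb E\sup_{w\in W_2}\gamma\cdot w\le B\sqrt D$, Sudakov's inequality bounds its covering numbers by $\exp(CB^2\epsilon^{-2})$.

Put $t_1=RD^{-1/2-1/(2d)}$ and $t_2=RBD^{-1/2}$. Suppose no $b$ satisfies the conclusion with constant $R$. Then the support function of $W_1/t_1+W_2/t_2$ dominates $|\cdot|_1$, so this set contains $[-1,1]^D$. The cube is then covered by

$$\exp\big(C(R^{-2d/(d+1)}+R^{-2})D\big)$$

balls of radius $1/4$. But it has exponentially many vertices at mutual distances greater than $1/2$. This is a contradiction for large $R$. □

The logarithms in Lemma 8.1 involve only the ratio $N/D$. We can therefore remove them by a decomposition into scales, using interpolation in the parameter as Siegel and Xu do in [18].

**Proposition 8.3** *Under the assumptions of Theorem 4.3(a), $K_q$ is compact and $u_m(K_q)\le Cm^{-\alpha}$ for $m\ge1$.*

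Proof. Put $\zeta=q+1/p>0$. By homogeneity, each element of $G_q$ is a multiple, with factor at most $1$, of a unit $\phi(\mathbf a)$ with $\mathbf a$ on the boundary of $[-1,1]^{d+1}$. Divide the faces of this boundary dyadically, so that generation $j$ consists of $C2^{jd}$ cubes.

On each cube $Q$, interpolate $\mathbf a\mapsto\phi(\mathbf a)$ by a polynomial $I_Q(\mathbf a)$ of degree at most $q$ in each variable. Use as nodes a scaled copy $\{\mathbf a_{Q,l}\}\subset Q$ of one fixed product grid. Let $R_Q=\phi-I_Q$.

Suppose $Q$ has generation $j$ and center $\mathbf a_0$, and let $\mathbf a\in Q$. The function $R_Q(\mathbf a)$ has two properties.

First, it vanishes at $\mathbf x$ unless $|\mathbf a_0\cdot\tilde{\mathbf x}|\le C2^{-j}$, because otherwise $\sigma_q(\mathbf a\cdot\tilde{\mathbf x})$ is a polynomial in $\mathbf a$ on $Q$. So it is supported on a set of measure at most $C2^{-j}$.

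Second, $2^{jq}R_Q(\mathbf a)/C$ is tame. This is clear for $q=0$. For $q\ge1$, interpolation reproduces the Taylor polynomial of degree $q-1$ at $\mathbf a_0$, and the Taylor remainder is

$$q\big((\mathbf a-\mathbf a_0)\cdot\tilde{\mathbf x}\big)^q\int_0^1(1-t)^{q-1}\,\vartheta\big((\mathbf a_0+t(\mathbf a-\mathbf a_0))\cdot\tilde{\mathbf x}\big)\,dt .$$

This is $2^{-jq}$ times the product of a polynomial with bounded coefficients and an average of Heavisides. The function $R_Q(\mathbf a)$ is a combination of boundedly many such remainders, with bounded coefficients.

In particular $\|R_Q(\mathbf a)\|_p\le C2^{-j\zeta}$. So $K_q$ is uniformly approximable from finite-dimensional subspaces, and hence compact.

Let $Q'$ denote the parent of $Q$. Let $\Psi_j$ be the list of the $C2^{jd}$ functions $\pm R_{Q'}(\mathbf a_{Q,l})$, with $Q$ of generation $j$. Lemma 8.2 with $B=C2^{-j/2}$, together with $\|h\|_p\le\|h\|_\infty^{1-2/p}\|h\|_2^{2/p}$, gives

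$$s_D(\Psi_j)\le CD^{-\alpha}\big(D^{1/d}2^{-j}\big)^{\zeta}.\tag{8.1}$$

The polynomial $I_Q-I_{Q'}$ takes the values $R_{Q'}(\mathbf a_{Q,l})$ at the nodes of $Q$. Its values on $Q$ therefore lie in a fixed multiple of the convex hull of $\Psi_j$.

Fix $J\ge1$ and put $J'=\lceil Jd\alpha/\zeta\rceil$. Telescope from generation $J$ to generation $J'$, take convex combinations, and use a partition of unity on $K_q$. This gives continuous maps $f\mapsto f_J$ and $f\mapsto\mu_j$ such that

$$\Big\|f-f_J-C\sum_{J<j\le J'}T_j\mu_j\Big\|_p\le C2^{-Jd\alpha}\qquad(f\in K_q).$$

Here $f_J$ lies in a fixed space of dimension at most $C2^{Jd}$, the vectors $\mu_j\ge0$ satisfy $|\mu_j|_1\le1$, and $T_j$ forms linear combinations of $\Psi_j$.

For $j=J+l$, apply Lemma 8.1 to $\mu_j$ with $D_l=\lceil2^{Jd}l^{-5}\rceil$. Then $L\le Cl$. The resulting vectors $\nu_j$ have altogether at most

$$C\sum_{l\le J'}D_ll^3\le C(2^{Jd}+J^4)\le C2^{Jd}$$

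nonzero coordinates. By (8.1), replacing each $\mu_j$ by $\nu_j$ adds an error of at most

$$C\sum_{l\ge1}l\,D_l^{-\alpha}2^{-l\zeta}\le C2^{-Jd\alpha}\sum_{l\ge1}l^{1+5\alpha}2^{-l\zeta}\le C2^{-Jd\alpha}.$$

Thus $f\mapsto(f_J,(\nu_j)_j)$ maps $K_q$ continuously into a finite union of subspaces of dimension at most $C2^{Jd}$. Its fibers have diameter at most $C2^{-Jd\alpha}$. Lemma 3.1(a) completes the proof. □

**Proof of Theorem 4.3.** The upper bounds in (a) follow from Proposition 8.3, Lemma 3.1(b) and (4.1).

Note that $\alpha d=q+(d+1)/2$. By [13, Theorem 1], the unit ball of $H^{\alpha d}(\Omega)$ lies in $CK_q$ when the closure is taken in $L^2$. Compactness shows that this closure is the same in all the cases covered by (a).

The inclusion also holds for $q=0$ and $X=L^\infty$. For $f\in C_c^\infty(\mathbb R^d)$, Theorem 4.2 of [9] writes $f$ on $\Omega$ as a constant plus an integral of $G_0$ against a weight $w_f$. Formulas (8.9) and (8.10) there, with Plancherel's theorem, give $\|w_f\|_2\le C\|f\|_{H^{(d+1)/2}}$. The constant obeys the same bound, and $1\in G_0$. The uniform law of large numbers for half-spaces places $f$ in $C\|f\|_{H^{(d+1)/2}}K_0$. The general case follows by extension and density.

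Now let $X=L^\infty$. We have $S(t)\le Ct^{-\alpha}$, by Lemma 8.2 if $q=0$, and by Proposition 8.3 and Lemma 3.1(b) otherwise. The Sobolev ball has uniform widths $u_m\le Cm^{-\alpha}$ [5]. So (4.1), with $\rho=0$ and $A=C$, gives the first upper bound in (b).

The Hölder ball has widths $u_m\le Cm^{-\beta/d}$, by linear spline approximation. Smoothing at scale $h=n^{-1/d}$ approximates its elements within $Ch^\beta$ by functions of $H^{\alpha d}$ norm at most $Ch^{\beta-\alpha d}$. With $A=Ch^{\beta-\alpha d}$, all three terms on the right of (4.1) are $O(n^{-\beta/d})$.

For the lower bounds, take $m\asymp h^{-d}$ disjoint translates of a smooth bump of width $h$. On their span,

$$\|f\|_{H^{\alpha d}}\le Ch^{-\alpha d}\|f\|_p\quad(p\ge2),\qquad\|f\|_{C^\beta}\le Ch^{-\beta}\|f\|_\infty .$$

Lemma 3.1(b) bounds the widths from below, and (4.1) then bounds $E_{n,1}$. □

Without continuity, the upper rates in Theorem 4.3 are due to Siegel and Xu [18], Ma, Siegel and Xu [12], Siegel [17], Yang and Zhou [21], and Mao, Siegel and Xu [13]. For Sobolev classes with error in $L^2$, Liu, Mao and Xu [11] attain them with fixed nodes, and hence continuously. Cohen, DeVore, Petrova and Wojtaszczyk [3] obtain Lipschitz methods at the entropy rate in Hilbert spaces, but their approximants are not networks of the given units. To our knowledge, Theorem 4.1, Corollary 4.2, the exact order of the uniform widths in Theorem 4.3(a), and the continuous attainment of the uniform rates are new.

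## 9 Discussion

The algorithm suggested in [9] exists, and (4.1) says how many alternatives it needs. For the classes in Theorem 4.3 one is enough. The discontinuity found in [8] thus concerns exact best approximation, and does not affect the optimal order of the error on these classes.

We have proved continuity only. The construction gives no useful modulus of continuity and no bound on running time. It would be interesting to know whether the uniform rates can be attained, without logarithmic loss, by rules with controlled Lipschitz constants.

One case lies outside Theorem 4.3, namely the whole Heaviside ball $K_0$ in the uniform norm, which is not compact. Lemma 8.2 and (4.1) show that each compact subset $F$ of it satisfies

$$E_{n,k}(F)\le u_{\lfloor ckn\rfloor}(F)+C_d\,n^{-\frac12-\frac1{2d}}.$$

For $d\ge2$ we do not know whether $u_m(F)\le C_d\,m^{-1/2-1/(2d)}$ holds uniformly over such $F$. By the Quadrature Theorem, this question about widths is equivalent to asking whether a single alternative always suffices for that rate.
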